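# Computational limits on minimax entropy models with loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy models of neural activity can be solved exactly on generalized series-parallel (GSP) networks of correlations, and Carcamo and Lynn have proposed a greedy search for the most informative such network. Here we ask how far this search can be improved in the worst case. Unless P = NP, no polynomial-time method can guarantee a constant fraction of the information in the best GSP network larger than $\alpha\approx0.768$, the solution of $\alpha=1-e^{-\alpha}/2$. This holds even if the method may return planar networks, or any network whose treewidth is a small enough constant fraction of the population size. It holds already for weak, sparse correlations among neurons that are each active half of the time. If strong correlations are allowed and the output must be a GSP network, synergy lowers the bound to $0.624$. Conversely, on the weak, sparse inputs, the greedy search can be held to about one half of the optimum, while a randomized polynomial-time algorithm comes arbitrarily close to $\ln2\approx0.693$. The bound $\alpha$ also applies to the maximum series-parallel subgraph and maximum planar subgraph problems.

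## Introduction

A maximum entropy model turns measured correlations into a distribution over the states of a neural population [1]. In a large population one must choose which correlations to use, and the minimax entropy principle selects those that leave the model with the least entropy [2, 3]. Among trees, the best choice can be found efficiently [4, 5]. Carcamo and Lynn [6] extended the exact solution of the model to GSP networks, which contain loops, and searched among these networks greedily. On data simulated from GSP models, their search captures over 98% of the available information. Can an efficient method come close to the best GSP network on all data? If not, can it make up the difference by using a richer class of networks?

Earlier work leaves both questions open. For the closely related problem of fitting Markov networks of treewidth two, Srebro [7] proved that finding the optimum is NP-hard, even to within an additive constant, while Karger and Srebro [8] guaranteed $1/768$ of it. For weak correlations of equal strength, the problem becomes that of finding a largest series-parallel subgraph. There Călinescu, Fernandes, Kaul and Zelikovsky [9] achieve the ratio $7/12$. The planar version is known to have no approximation scheme unless P = NP [10]. These results do not exclude a guarantee of 98%, and their lower bounds restrict the algorithm to the class of networks it competes against.

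Here we answer both questions in the negative, assuming P ≠ NP. First, we prove a limit of $0.768$ that persists when the treewidth of the output grows from two to a small constant fraction of the number of neurons. Second, for GSP outputs, we use synergy to lower the limit to $0.624$. Third, on the weak, sparse inputs of the first result, we improve on the worst case of the greedy search, from at most $1/2$ to $\ln2$.

## Minimax Entropy Problem

We write the state of neuron $i$ as $s_i=\pm1$. The input consists of the means $\langle s_i\rangle$ and correlations $c_{ij}=\langle s_is_j\rangle$ of $N$ neurons, given as rational numbers. For a network $G$, let $S_G$ be the largest entropy of a distribution that matches all the means and the correlations on the edges of $G$. The information in $G$ is $I_G=S_{\rm ind}-S_G$, where $S_{\rm ind}$ is the entropy of independent neurons. Entropies are in nats.

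As in the construction of Ref. [6], a GSP network starts from one edge and grows by attaching each new neuron to two adjacent earlier neurons, its *parents*. We write $I^*$ for the largest $I_G$ among GSP networks on all $N$ neurons. A graph has treewidth at most two exactly when it can be completed to a GSP network, and the completion can be found in polynomial time.

The information in a GSP network is a sum of entropy drops, $I_G=\sum_i\Delta S_i$. Each drop is computed in the pairwise maximum entropy model of a neuron and its parents [6]. All of our inputs have zero means, so by symmetry this three-neuron model is $\frac18(1+c_{ij}s_is_j+c_{ik}s_is_k+c_{jk}s_js_k)$. Attaching $i$ to $j$ and $k$ therefore gives

$$
\Delta S_i=\sum_{\pm}\frac{1\pm c_{jk}}{2}\,\phi\!\left(\frac{c_{ij}\pm c_{ik}}{1\pm c_{jk}}\right),
\qquad
\phi(m)=\sum_{l\ge1}\frac{m^{2l}}{2l(2l-1)},
\tag{1}
$$

and the initial edge $(ij)$ contributes $\phi(c_{ij})$. Here $\ln2-\phi(m)$ is the entropy of a spin with mean $m$, and $\frac12m^2\le\phi(m)\le\frac12m^2(1+m^2)$.

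## Information in Weak Correlations

Call the input **$(d,\rho)$-weak** if all means are zero, each neuron has nonzero correlation with at most $d$ others, and $|c_{ij}|\le\rho$ for $i\ne j$. For such inputs, information is controlled by the weight $W(G)=\sum_{(ij)\in G}c_{ij}^2$.

**Lemma 1.** *Let $d\rho\le1/4$. Every $(d,\rho)$-weak input is realized by a strictly positive distribution. For such an input,*

$$
I_G\le\tfrac12(1+5d^2\rho)^3\,W(G)\ \text{ for every network},
\qquad
I_G\ge\frac{W(G)}{2(1+\rho)}\ \text{ for every GSP network}.
$$

Encoding graph weights as weak dependencies is an idea of Srebro [7]. We need the upper bound for networks of any structure, with $\rho$ independent of $N$. All proofs are in Materials and Methods.

## Limits of Networks with Loops

Let $\alpha=0.76803\ldots$ be the positive solution of

$$
\alpha=1-\tfrac12e^{-\alpha}.
\tag{2}
$$

**Theorem 1.** *For every $\varepsilon>0$ there are constants $d$, $\delta>0$ and $\rho_0>0$ with the following property. Fix $0<\rho\le\rho_0$. If a polynomial-time algorithm returns, on every $(d,\rho)$-weak input, a network $G$ of treewidth at most $\max(2,\delta N)$ with $I_G\ge(\alpha+\varepsilon)I^*$, then P = NP.*

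For a randomized algorithm that achieves this ratio in expectation, the conclusion is NP = RP.

Theorem 1 covers the standard ways of enlarging the class of exactly solvable networks. These include any bounded or logarithmic treewidth, as well as the planar and $K_5$-minor-free networks that are solvable in zero field [11, 12]. Indeed, graphs that exclude a fixed minor have treewidth $O(\sqrt N)$ [13].

The theorem rests on a statement about graphs. We call the two sides of a bipartite graph *hubs* and *readouts*.

**Theorem 2.** *For every $\varepsilon>0$ there are constants $d$ and $\delta>0$ for which the following problem is NP-hard. We are given a bipartite graph $\Gamma$ of maximum degree at most $d$, with $M$ readouts, none isolated, and $N=O(M)$ nodes in all. Each edge is marked positive or negative. We must distinguish two cases:*

- *Yes: in some GSP network on the $N$ nodes, the parents of every readout are one positive and one negative neighbor in $\Gamma$.*
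- *No: every network of treewidth at most $\max(2,\delta N)$ shares at most $2(\alpha+\varepsilon)M$ edges with $\Gamma$.*

In the Yes case, $\Gamma$ has a subgraph of treewidth at most two with $2M$ edges. This gives the following consequence.

**Corollary.** *Let $\mathcal C$ be a class of graphs that contains all graphs of treewidth at most two, and whose $N$-node members have treewidth $o(N)$. For every $\varepsilon>0$, it is NP-hard to approximate the largest number of edges in a subgraph from $\mathcal C$ within the ratio $\alpha+\varepsilon$, even on bipartite graphs of bounded degree. In particular, this holds for maximum series-parallel subgraph and maximum planar subgraph.*

Where does Eq. [2] come from? We build the network in layers, giving each new node many candidate pairs of parents. In the Yes case, one of these pairs is always adjacent. In the No case, the number of adjacent candidate pairs behaves at best like a Poisson variable with some mean $p$. The node then gets both of its edges with probability $1-e^{-p}$, and otherwise only one. Its edges, which are the candidates for the next layer, thus survive at the rate $1-e^{-p}/2$. The proof makes this picture rigorous and iterates it.

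## Effects of Synergy

With weak correlations, a neuron that finds only one of its two correct parents still gets half of its information. Synergy reduces this partial credit. If two hubs almost always agree, a readout can depend mainly on their rare disagreements, so that neither hub alone says much about it.

Let $H_2$ be the binary entropy in bits, and define

$$
\beta=1-e^{-\alpha}H_2(1/4)=0.6236\ldots
$$

**Theorem 3.** *Let $\varepsilon>0$. Suppose a polynomial-time algorithm, given the correlations of any strictly positive distribution with zero means, returns a GSP network with $I_G\ge(\beta+\varepsilon)I^*$. Then P = NP.*

This is the optimization problem that the greedy search of Ref. [6] addresses. Unlike Theorem 1, the result uses strong correlations and requires a GSP output.

## Improving the Greedy Algorithm

The greedy algorithm starts from the pair with the largest mutual information and always makes the attachment with the largest $\Delta S_i$. On weak inputs, there is room between its worst case and the limit $\alpha$.

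**Theorem 4.** *Let $\varepsilon>0$.*

*(i) For some $d$ and all small enough $\rho$, there is a $(d,\rho)$-weak input on which the greedy algorithm returns $I_G\le(\frac12+\varepsilon)I^*$.*

*(ii) For every fixed $d$, there are $\rho>0$ and a randomized polynomial-time algorithm that, on every $(d,\rho)$-weak input, returns a GSP network with $\mathbb E\,I_G\ge(\ln2-\varepsilon)I^*$.*

The algorithm solves a linear program over small GSP networks and lays them down in random order, in the manner of Kleinberg and Tardos [14]. A neuron keeps both of its proposed parents if they are adjacent, and otherwise keeps one at random. The proof also gives the ratio $\ln2-\varepsilon$ for the maximum-weight series-parallel subgraph of any graph of bounded degree.

## Discussion

For weak, sparse correlations and GSP outputs, the best fraction of $I^*$ that randomized polynomial time can guarantee for every fixed degree lies between $0.693$ and $0.769$, unless NP = RP. We have not closed this gap, and we do not claim that either end is sharp. Allowing more loops does not raise the upper end until the treewidth becomes proportional to $N$, where exact elimination of neurons takes exponential time.

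These are worst-case statements. The hard inputs are constructed rather than drawn from a GSP model, so they do not conflict with the simulations in Ref. [6], and they say nothing about a particular recording. The bounds do not cover approximate methods on networks of unrestricted treewidth. The constants in both the reduction and the algorithm are far too large for practical use. What the results show is that any guarantee near 98% must rely on assumptions about the data beyond weak and sparse correlations.

## Materials and Methods

### Weak Correlations

We prove Lemma 1 using the matching-polynomial recursion and a ratio argument familiar from Refs. [15, 16]. Fix any network $G$. For a set $U$ of neurons, define

$$
Z_U(\boldsymbol s)=\sum_{\mathcal M}\ \prod_{(ij)\in\mathcal M}c_{ij}s_is_j,
$$

where the sum runs over all matchings of $G$ inside $U$, including the empty one. For $v\notin U$,

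$$
\frac{Z_{U\cup v}}{Z_U}=1+s_vm_v,
\qquad
m_v=\sum_{u\in U:\,(uv)\in G}c_{uv}s_u\frac{Z_{U\setminus u}}{Z_U}.
\tag{3}
$$

We claim that $|m_v|\le2d\rho\le\frac12$, so that every $Z_U$ is positive. By induction on $|U|$, each ratio $Z_{U\setminus u}/Z_U$ lies within $4d\rho\le1$ of one. The claim then follows from Eq. [3].

Thus $Q=2^{-N}Z_{\{1,\dots,N\}}$ is a strictly positive distribution. Reading off its coefficients, it has zero means, correlation $c_{ij}$ on the edges of $G$, and zero correlation elsewhere. Taking $G$ complete proves realizability.

For any $G$ we have $S_G\ge S(Q)$. The marginal of $Q$ on $U$ is $2^{-|U|}Z_U$. Hence, with $U=\{1,\dots,v-1\}$, the quantity $m_v$ is the conditional mean of $s_v$ given the earlier spins. The chain rule gives $I_G\le\sum_v\langle\phi(m_v)\rangle_Q$.

Let $w_v=\sum_uc_{uv}^2$, summed over the earlier neighbors of $v$ in $G$. Then $\sum_u|c_{uv}|\le\sqrt{dw_v}$. The mean square of $\sum_uc_{uv}s_u$ is therefore at most $(1+d\rho)w_v$, and this sum differs from $m_v$ by at most $4d\rho\sqrt{dw_v}$. It follows that

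$$
\langle m_v^2\rangle_Q\le(1+5d^2\rho)^2w_v.
$$

Since $m_v^2\le5d^2\rho$ and $\sum_vw_v=W(G)$, the upper bound on $\phi$ gives the upper bound on $I_G$.

For a GSP network, Eq. [1] and $\phi(m)\ge m^2/2$ give $\Delta S_i\ge(c_{ij}^2+c_{ik}^2)/(2(1+\rho))$. Summing gives the lower bound. ∎

### Standard Tools

*Label Cover.* An instance is a $d_0$-regular bipartite multigraph with both sides indexed by $[n]=\{1,\dots,n\}$. Each edge $e=(v,u)$ carries a map $\pi_e:\Sigma\to\Sigma'$. A labeling gives each left vertex a label in $\Sigma$ and each right vertex a label in $\Sigma'$. It satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $u$. The *value* is the largest fraction of edges that one labeling satisfies.

For every $\eta>0$ there are constant $\Sigma$, $\Sigma'$ and $d_0$ for which it is NP-hard to distinguish value $1$ from value at most $\eta$ [17–19]. The usual instances have a different constant degree on each side. Cloning each vertex as many times as its degree equalizes the sides and preserves the value. Taking disjoint copies lets us assume that $n$ exceeds any given constant.

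*Expanders.* For every $\lambda>0$ there is a constant $d_1$ such that, for every $n$, one can construct in polynomial time a $d_1$-regular multigraph on $[n]$ whose averaging operator $X$ has norm at most $\lambda$ on functions of mean zero (see, e.g., Ref. [20]). We regard its edges as directed, with $d_1$ entering and $d_1$ leaving each vertex. If functions $f_B:[n]\to[0,1]$ sum to one and each has mean at most $\kappa$, then

$$
\sum_B\mathbb E\,(Xf_B)^2\le\sum_B\left[(\mathbb Ef_B)^2+\lambda^2\,\mathbb Ef_B^2\right]\le\kappa+\lambda^2.
\tag{4}
$$

*Separators.* Suppose an $N$-node graph has a tree decomposition with bags of size at most $b$. Then for any $s\ge1$, deleting at most $bN/s$ nodes leaves components of size at most $s$. To see this, root the decomposition and take a lowest bag whose subtree contains more than $s$ remaining nodes. Delete that bag and set aside the other nodes of the subtree, which form components of size at most $s$. Repeat. Each round disposes of more than $s$ nodes.

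### Encoders

Fix $\eta\in(0,1)$, put $r=\lceil1/\eta\rceil$, and fix a Label Cover instance. Constants may depend on all parameters but not on the instance.

An *encoder* over a finite alphabet $\Lambda$ has a set of nodes and a finite set of *seeds*. For every $u\in[n]$ and seed $\omega$, it specifies a node $h(u,\omega)$, the *head*, and a list $L(u,\omega)$ of nodes. Each list entry carries a *tag* from $\Lambda$, and a node may be listed more than once. We require that heads belonging to different $u$ are different, and that no head appears in any list.

Given a partition of the nodes, let $\nu_B(u,\omega)$ count the entries of $L(u,\omega)$ in the part $B$. Call $(u,\omega)$ *active* if some entry lies in the same part as the head. All random choices below are uniform.

**Lemma 2.** *Let $p_0=1$ and $p_{t+1}=1-\frac12e^{-p_t}+\eta$. For every $t\ge0$, finite $\Lambda$ and $\zeta>0$, there are a constant $\kappa>0$ and a polynomial-time construction of an encoder over $\Lambda$ with these properties.*

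*(a) There are $O(n)$ nodes. The number of seeds, the list lengths, and the number of pairs $(u,\omega)$ involving any one node are $O(1)$.*

*(b) If the instance has value $1$, then for every $z\in\Lambda^n$ there is a graph of treewidth at most two on the nodes that joins each head $h(u,\omega)$ to an entry of $L(u,\omega)$ tagged $z_u$.*

*(c) For every partition into parts of size at most $\kappa n$,*

$$
\mathbb E_u\sum_B(\mathbb E_\omega\nu_B)^2\le\zeta,
\qquad
\mathbb E_{u,\omega}\sum_B\nu_B(\nu_B-1)\le\zeta.
$$

*(d) If the instance has value at most $\eta$, then for every such partition, $(u,\omega)$ is active with probability at most $p_t$.*

The induction uses two known devices: the random hashing of labels in Feige's bound for maximum coverage [19], and the grouping of variables along an expander used in fortification [21, 22]. The encoder is what allows the coverage step to be repeated within treewidth two.

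**Proof for $t=0$.** Let $q=|\Lambda|$, and take an expander on $[n]$. Create $n$ nodes called *anchors*. Create a separate head for each $u\in[n]$ and each seed $\omega\in[d_1]^\Lambda$. For each $\tau\in\Lambda$, the list $L(u,\omega)$ contains the anchor reached from $u$ along its $\omega_\tau$-th edge, tagged $\tau$.

Properties (a) and (d) are immediate. For (b), joining each head to one anchor gives a forest. For (c), the $q$ entries are independent random neighbors of $u$. Apply Eq. [4] with $f_B$ the indicator of the anchors in $B$. Both sums are at most $q^2(\kappa+\lambda^2)$, which is at most $\zeta$ for small $\kappa$ and $\lambda$.

**Construction for $t+1$.** Put

$$
R=|\Lambda|\,r,\qquad \xi=\frac{\min(\zeta,\eta)}{3R^2}.
$$

Take an expander on the left vertices with $\lambda^2\le\xi/2$. A *walk* starts at a right vertex $u$, follows a Label Cover edge $e$ to a left vertex $v$, and then follows an expander edge to a vertex $w$. Exactly $d_0d_1$ walks start at each $u$, and exactly $d_0d_1$ end at each $w$.

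Let $\Lambda'=\Lambda^{d_0d_1}\times\Sigma^{d_1}$. At $w$, we interpret a symbol of $\Lambda'$ as assigning an element of $\Lambda$ to each walk ending at $w$, and an element of $\Sigma$ to each expander edge entering $w$. A walk *reads* the symbol as the pair $(\tau,\pi_e(\sigma))$, where $\tau$ is assigned to the walk and $\sigma$ to its expander edge.

Take the level-$t$ encoder over $\Lambda'$ with parameter $\xi$, and call it the *inner* encoder. Let $\kappa$ be the smaller of its constant and $\xi/2$.

A *probe* from $u$ consists of a walk from $u$, ending at some $w$, together with an inner seed $\omega'$. It inherits the inner head and list of $(w,\omega')$, and it reads the tags of that list through its walk. If $u$ and the probe are uniform, then so is $(w,\omega')$.

Now add one new node for every choice of

- a vertex $u\in[n]$,
- an array of $R$ probes from $u$, indexed by $(\tau,i)\in\Lambda\times[r]$, and
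- a function $g:\Sigma'\to[r]$.

An entry of probe $(\tau,i)$ is *accepted* if it reads $(\tau,b)$ for some $b$ with $g(b)=i$.

A new seed consists of the array, the function $g$, and a *side* in $\{+,-\}$. The head is the new node, for either side. On side $+$, the list contains the heads of the $R$ probes. On side $-$, it contains their accepted entries. Everything that comes from probe $(\tau,i)$ is tagged $\tau$.

**Property (a).** Each inner node involves $O(1)$ vertices $w$, each $w$ is reached from $O(1)$ vertices $u$, and each $u$ has $O(1)$ seeds. The remaining bounds are immediate.

**Property (b).** Fix a satisfying labeling and $z\in\Lambda^n$. Define $z'_w\in\Lambda'$ by assigning $z_u$ to each walk that starts at $u$, and the label of $v$ to each expander edge that starts at $v$. Take the inner graph for $z'$.

Consider a new node at a vertex $u$ whose label is $b$. The head of its probe $(z_u,g(b))$ is adjacent to an entry tagged $z'_w$. This entry reads $(z_u,b)$, so it is accepted. Attach the new node to both of these adjacent nodes. This preserves treewidth at most two and supplies an entry tagged $z_u$ on each side.

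**Property (c).** Fix a partition into parts of size at most $\kappa n$. For a random probe from $u$, let $a_B(u)$ be the probability that its head lies in $B$, and let $m_B(u)$ be its expected number of entries in $B$. Then

$$
\mathbb E_u\sum_Ba_B^2\le\xi,
\qquad
\mathbb E_u\sum_Bm_B^2\le\xi.
\tag{5}
$$

The second inequality follows from the inner property (c) and Jensen's inequality. For the first, let $f_B(w)$ be the probability over inner seeds that the head at $w$ lies in $B$. Its mean is at most $|B|/n\le\kappa$, because different $w$ have different heads. Since $a_B(u)$ is the average of $Xf_B$ over the Label Cover neighbors of $u$, Jensen's inequality and Eq. [4] apply.

For the new lists, $\mathbb E_\omega\nu_B\le\frac R2(a_B+m_B)$. The first sum in (c) is therefore at most $R^2\xi$.

The second sum counts ordered pairs of entries in a common part. Given $u$, the probes are independent. On either side, pairs from different probes thus contribute at most $R(R-1)\xi$, by Eq. [5]. Pairs from the same probe contribute at most $R\xi$, by the inner property (c). Both sums are at most $R^2\xi\le\zeta$.

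**Property (d).** Say that the array has a *clash* if two different probes have nodes (heads or entries) in a common part, or if one probe has two entries in a common part. By Eq. [5] and the inner property (c),

$$
\Pr[\text{clash}]\le\frac{R^2}{2}\,\mathbb E_u\sum_B(a_B+m_B)^2+R\xi\le3R^2\xi\le\eta.
$$

If a probe is active in the inner encoder, define its *outcome* as the reading of the first entry that lies in the part of its head. Otherwise it has no outcome. Probe $(\tau,i)$ *fires* if its outcome is $(\tau,b)$ with $g(b)=i$.

Suppose there is no clash and both sides of a new node are active. Then the part of that node contains the head of a probe and an accepted entry of a probe. These must be the same probe, and it has no other entry in that part. Hence it fires. Averaging over the side,

$$
\Pr[\text{active}]\le\tfrac12+\tfrac12\Pr[\text{some probe fires}]+\tfrac12\eta.
\tag{6}
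$$

Given $u$ and $g$, the probes fire independently, with probabilities $y_{\tau i}$. Their sum is the probability $P(u)$ that a random probe from $u$ is active. The inner property (d) gives $\mathbb E_uP(u)\le p_t$. Using $0\le e^{-y}-(1-y)\le y^2/2$ and telescoping the product,

$$
1-\prod_{\tau,i}(1-y_{\tau i})\le1-e^{-P(u)}+\tfrac12\sum_{\tau,i}y_{\tau i}^2.
\tag{7}
$$

The sum of squares is at most the probability that two independent probes from $u$ have outcomes $(\tau,b)$ and $(\tau',b')$ with $g(b)=g(b')$. Its average over $u$ and $g$ is therefore at most $1/r+\gamma$. Here $\gamma$ is the probability that both probes have outcomes and $b=b'$.

We claim that $\gamma\le\eta$. Label the instance at random, independently at each vertex, as follows.

- A left vertex $v$ draws an expander edge from $v$ to some $w$, and an inner seed $\omega'$. If $(w,\omega')$ is active, consider the tag of the first entry in the part of the head. The label of $v$ is the element of $\Sigma$ that this tag assigns to the chosen edge.
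- A right vertex $u$ draws a probe and takes the label $b$ from its outcome.

Labels left undefined are arbitrary. Given $u$, a random edge $(v,u)$ together with the choices made at $v$ forms a random probe from $u$, independent of the probe that $u$ drew. A random edge is thus satisfied with probability at least $\gamma$. Since the value is at most $\eta$, the claim follows.

By Eq. [7] and concavity, some probe fires with probability at most $1-e^{-p_t}+\eta$. Then Eq. [6] gives $\Pr[\text{active}]\le p_{t+1}$. ∎

### Hard Networks

**Proof of Theorem 2.** The map $p\mapsto1-e^{-p}/2$ has slope at most $1/2$ for $p\ge0$, so $p_t\le\alpha+2^{-t}+2\eta$. Choose $t\ge1$ and $\eta$ with $2^{-t}+4\eta\le\varepsilon$. Apply Lemma 2 with a one-letter alphabet and $\zeta=\eta$.

The readouts are the $M\ge n$ nodes added in the last step, and all other nodes are hubs. Join each readout to the nodes in its two lists, and give each edge the sign of its side. The signs are well defined because inner heads never appear in inner lists. This is $\Gamma$. By (a), its degree is at most a constant $d$, and $N=O(n)$. No readout is isolated, since its list on side $+$ is nonempty.

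Suppose the instance has value $1$. The proof of (b) gives a graph of treewidth at most two on the hubs, in which each readout has a positive and a negative neighbor that are adjacent to each other. Complete this graph to a GSP network and attach the readouts last. This is the Yes case.

Suppose the value is at most $\eta$, and let $G$ have treewidth at most $\delta N$. We may assume $\delta N\ge2$ and $\kappa n\ge1$. By the separator bound, deleting at most $2\delta N^2/(\kappa n)$ nodes leaves components of size at most $\kappa n$. Take these components, and the deleted nodes as singletons, as our partition. For a small enough constant $\delta$, at most $2\eta M$ edges of $\Gamma$ touch deleted nodes.

Every other edge of $G\cap\Gamma$ lies inside a part. Each integer $\nu\ge0$ satisfies $\nu\le\mathbf 1[\nu\ge1]+\nu(\nu-1)$. Apply this to the number of entries in the part of the head, and sum over the $2M$ pairs $(u,\omega)$. By (c) and (d), at most $2M(p_t+\eta)$ edges of $\Gamma$ lie inside parts. In total,

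$$
|G\cap\Gamma|\le2M(p_t+2\eta)\le2(\alpha+\varepsilon)M. \qquad ∎
$$

**Proof of Theorem 1.** Take $\Gamma$ from Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. We may decrease $\rho$ to make it rational. Set all means to zero, and set $c_{ij}=\rho$ on the edges of $\Gamma$ and $c_{ij}=0$ elsewhere.

In the Yes case, Lemma 1 gives $I^*\ge M\rho^2/(1+\rho)$. By the upper bound in that lemma, the network returned by the algorithm satisfies

$$
|G\cap\Gamma|\ge\frac{2(\alpha+\varepsilon)M}{(1+\rho)(1+5d^2\rho)^3}\ge2\left(\alpha+\tfrac34\varepsilon\right)M,
$$

provided that $\rho_0$ is small enough. In the No case, $|G\cap\Gamma|\le2(\alpha+\varepsilon/2)M$. Counting edges therefore distinguishes the two cases.

For a randomized algorithm, the first bound holds in expectation. Since $|G\cap\Gamma|\le dM$, the count exceeds the No bound with constant probability in the Yes case. It never does so in the No case. ∎

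### Synergistic Readouts

**Proof of Theorem 3.** Take $\Gamma$ from Theorem 2 with a small parameter $\varepsilon'$. For a readout $i$ and a hub $j$, let $\chi_{ij}=\pm1$ be the sign of their edge, or $0$ if there is no edge. The population consists of the hubs and $K$ copies of the set of readouts.

Fix a small rational $\theta>0$ and draw a hidden fair spin $s_0$. Each hub independently equals $s_0$, except that with probability $\theta$ it is *flipped* to $-s_0$. If exactly one neighbor $j$ of a readout $i$ is flipped, then with probability $1-\theta$ we set $s_i=\chi_{ij}s_j$. In all other cases $s_i$ is a fair spin. The readouts make these choices independently.

This distribution is strictly positive and has zero means. Each correlation involves boundedly many hubs, so it can be computed exactly. For readouts $i,i'$ and distinct hubs $j,k$,

$$
1-c_{jk}=4\theta(1-\theta),\qquad
c_{ij}=\theta\Big(2\chi_{ij}-\sum_l\chi_{il}\Big)+O(\theta^2),\qquad
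c_{ii'}=O(\theta).
$$

The implied constants depend only on $d$.

Consider a readout $i$ in any GSP network. If one of its parents is a readout, all three correlations in Eq. [1] are $O(\theta)$, and so $\Delta S_i=O(\theta^2)$. If its parents are hubs $j$ and $k$, Eq. [1] and the continuity of $\phi$ on $[-1,1]$ give

$$
\Delta S_i=2\theta\left[\phi\!\left(\frac{\chi_{ij}-\chi_{ik}}2\right)+o(1)\right]\qquad(\theta\to0),
\tag{8}
$$

uniformly in the instance and in $K$. Note that $\phi(1)=\ln2$ and $\phi(1/2)=(1-H_2(1/4))\ln2$. Put $I_0=2\theta KM\ln2$.

In the Yes case, attach every copy of each readout to the parents given by Theorem 2. Then Eq. [8] gives $I^*\ge(1-o(1))I_0$.

In the No case, take any GSP network. Within one copy of the readouts, suppose that a fraction $f$ have both parents among their neighbors in $\Gamma$. Keep these parent edges, and give every other readout one pendant edge of $\Gamma$. This is a subgraph of $\Gamma$ with treewidth at most two and $(1+f)M$ edges. Hence

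$$
1-f\ge2-2\alpha-2\varepsilon'=e^{-\alpha}-2\varepsilon'.
$$

Each readout in this remaining fraction contributes at most $2\theta[\phi(1/2)+o(1)]$. The hubs and the initial edge contribute at most $\ln2$ each, which is $O(M)$ in total, independently of $K$ and $\theta$. Therefore

$$
I_G\le\left[\beta+2\varepsilon'+o(1)+O\!\left(\frac1{\theta K}\right)\right]I_0.
$$

Choose $\varepsilon'$ small, then $\theta$ small, then $K$ large. An algorithm with ratio $\beta+\varepsilon$ now separates the two cases, because Eq. [1] evaluates its output to the required precision in polynomial time. ∎

### Greedy Algorithm

**Proof of Theorem 4(i).** Take $\rho$ rational and all means zero. Give neurons $1,2,3,4$ pairwise correlation $\rho$, except that $c_{14}=0$. Add $m\ge1$ neurons, each with correlation $\rho/2$ with neurons $1$ and $4$. All other correlations vanish. This input is $(m+2,\rho)$-weak, and Eq. [1] gives $\Delta S_i=\frac12(1+O(\rho))(c_{ij}^2+c_{ik}^2)$.

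For small $\rho$, the greedy algorithm starts with a pair of correlation $\rho$. It completes the triangle $123$ or $234$, and then attaches the last of these four neurons to $2$ and $3$. Neurons $1$ and $4$ are now placed and can never become adjacent. Each remaining neuron thus has at most one of them as a parent, and $W(G)\le(5+m/4)\rho^2$.

A network that starts from the edge $(14)$ achieves $W\ge m\rho^2/2$. The ratio of informations is at most $(1+O(\rho))(\frac12+\frac{10}m)$. Take $m$ large. ∎

### Randomized Algorithm

**Proof of Theorem 4(ii).** Let $W^*$ be the largest weight of a GSP network. By Lemma 1, it suffices to achieve expected weight $(1-1/L)(\ln2)W^*$ for any given integer $L$.

*Small patches.* The edges of nonzero weight in an optimal network form a graph of treewidth at most two and degree at most $d$. Such a graph has a tree-partition with bags of size bounded in terms of $d$ [23]. That is, its nodes can be partitioned into bags indexed by a tree, so that each edge lies in one bag or joins two adjacent bags.

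Root this tree and cut between consecutive depths once every $L$ levels, as in Baker's method [24]. One of the $L$ offsets loses weight at most $W^*/L$. Each remaining component spans at most $L$ levels, and each bag has edges to boundedly many others. The components therefore have size at most a constant $s=s(d,L)$.

A *patch* is a single neuron, or a GSP network on at most $s$ neurons together with its construction order. The second neuron of a patch has the first as its only parent. There are $O(N^s)$ patches. Solve the linear program

$$
\max\sum_C\mu_CW(C)
\quad\text{subject to}\quad
\sum_{C\ni i}\mu_C=1\ \text{ for every }i,\qquad\mu_C\ge0.
$$

Completing the components above to patches shows that its value is at least $(1-1/L)W^*$.

*Rounding.* Order the patches with $\mu_C>0$ by sampling without replacement, with probabilities proportional to $\mu_C$. Give each neuron an independent fair coin, which selects its earlier or its later parent. Process the patches in order, and the neurons of each patch in construction order. Skip neurons that have already been placed, and place each other neuron as follows:

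1. If it has at most one parent in the patch, join it to that parent, if any.
2. If it has two parents that are adjacent in the current graph, join it to both.
3. Otherwise, join it to the parent selected by its coin.

Each neuron is attached to a clique of at most two placed neurons. The result therefore has treewidth at most two, and we complete it to a GSP network.

*Analysis.* Let $T$ be a nonempty set of neurons in a patch $C$. The patches meeting $T$ have total weight at most $|T|$, so

$$
\Pr[C\text{ is the first patch to meet }T]\ge\frac{\mu_C}{|T|}.
\tag{9}
$$

In particular, each neuron of $C$ is placed by $C$ with probability at least $\mu_C$.

Let $i_0$ have two parents in $C$. Define $i_{l+1}$ as the later parent of $i_l$, stopping at the second neuron of the patch. Because the parents of $i_{l-1}$ are adjacent in $C$, its earlier parent is also a parent of $i_l$. For $l\ge1$, say that $i_l$ *hits* if its coin selects this parent, or if $i_l$ ends the chain. Let $\ell$ be the first index that hits. Then $\Pr[\ell>l]\le2^{-l}$.

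Suppose $C$ is the first patch to meet $\{i_0,\dots,i_\ell\}$, so that it places all of these neurons. Then $i_\ell$ is joined to the earlier parent of $i_{\ell-1}$. Hence $i_{\ell-1}$ is joined to both of its parents, which makes the parents of $i_{\ell-2}$ adjacent, and so on down to $i_0$. The coins are independent of the patch order. By Eq. [9], this event has probability at least

$$
\mu_C\,\mathbb E\frac1{\ell+1}\ \ge\ \mu_C\sum_{l\ge1}\frac{2^{-l}}{l+1}=(2\ln2-1)\,\mu_C.
$$

The event is also independent of the coin of $i_0$.

Now fix either parent edge of $i_0$. If the coin of $i_0$ selects it, the edge is added whenever $C$ places $i_0$. Otherwise it is added whenever the event above occurs. So $C$ adds this edge with probability at least

$$
\tfrac12\mu_C+\tfrac12(2\ln2-1)\mu_C=\mu_C\ln2.
$$

The initial edge of $C$ is added by $C$ with probability at least $\mu_C$. No edge is added twice, so the expected weight is at least $(\ln2)\sum_C\mu_CW(C)$. ∎
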